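\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lost writes in parallel coordinate descent:\\
the order of the safe step size under periodic correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lopes, Santos and Silva [\emph{Parallel block coordinate descent methods with
identification strategies}, arXiv:2507.22277] analyze a synchronous method, but
their implementation lets threads race on a shared vector that is recomputed
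once per cycle. We determine how far their step size extends to such an
implementation. We treat convex regularized linear models with $m$ unit columns
and at most $\omega$ nonzeros per row, under worst-case schedules with
independent draws and overlaps bounded by $\tau$. Let $N$ be the cycle length
and $\pi$ the total probability of the $\omega$ likeliest coordinates. The step
size $1/\beta$ gives expected descent, and a linear rate under quadratic growth,
once $\beta$ exceeds a constant times $1+N\pi\min\{1,\tau\pi\}^2$. A
least-squares example shows that this order is necessary when those coordinates
are equally likely, $\omega$ is even and $\tau$ divides $N$. For uniform
sampling and $N=m$, a constant step size is therefore safe only up to order
$m/\omega^{3/2}$ threads, against $m/\omega$ with atomic writes. On
well-conditioned problems, no choice of step sizes per round, correction times
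and extrapolation between cycles that is fixed in advance recovers the
difference.
\end{abstract}

\section{Introduction}\label{sec:int}

Coordinate descent is efficient on large regression problems because the product
$Ax$ can be stored and updated at the cost of one column per step. If $A$ has
$m$ columns and at most $\omega$ nonzeros per row, then $\tau$ random
coordinates can be updated together, provided that the curvature of each
subproblem is multiplied by $\beta\approx1+\tau\omega/m$~\cite{RT16}. This gives
linear speedup up to about $m/\omega$ threads. Lopes, Santos and
Silva~\cite{LSS25} adapted the formula for $\beta$ to the nonuniform sampling
produced by the identification strategy of~\cite{LSS19}.

Their theory is synchronous, whereas their code is not. As explained
in~\cite[Section~5]{LSS25}, synchronization is too expensive, so the threads
race on a shared vector. Errors accumulate in it, and a correction routine
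recomputes it after every $m$ updates. This raises two questions: whether the
synchronous $\beta$ is still valid, and how long the interval between
corrections may be.

Most of the asynchronous theory concerns outdated reads and assumes that every
write eventually takes effect~\cite{ADG15,CM26,LW15,Mania17}. Tight bounds on
the available parallelism are known in that setting~\cite{CCT21a,CCT21b}.
Overwritten updates of an auxiliary vector were studied in~\cite{HYD15}, where
the iterates are assumed to converge and their limit is shown to solve a
perturbed problem. Synchronization points were proposed as a remedy for
asynchronous dual methods in~\cite{Tran15,ZH16}, and divergence of a nonatomic
code was observed in~\cite{IMP19}. We know of no earlier result that determines
the admissible step size in terms of sparsity, number of threads and correction
period.

We obtain such a result, up to absolute constants, in a model with independent
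draws and bounded overlaps (Assumption~\ref{ass:model}). Let $N$ be the number
of steps between corrections, and let $\pi$ be the total probability of the
$\omega$ likeliest coordinates. The required order of $\beta$ is
\begin{equation}\label{eq:star}
 \beta_*=1+N\pi\min\{1,\tau\pi\}^2,
\end{equation}
in place of $1+\tau\pi$. Necessity holds under the mild conditions of
Assumption~\ref{ass:low}. It comes from a least-squares problem in which the
lost writes hide one direction of progress from the threads
(Theorem~\ref{thm:div}). For uniform sampling and $N=m$, the step size
of~\cite{LSS25} makes the expected objective diverge whenever
$25m/\omega^{3/2}\le\tau\le m/\omega$. At the lower end of this range, only a
fraction $O(\omega^{-1/2})$ of the writes is lost. The same construction bounds
from below the number of corrections needed by variants whose parameters are
fixed in advance (Theorem~\ref{thm:plan}). Sufficiency holds for separable
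smooth convex losses, separable convex regularizers, bounds, and any sampling
distribution with positive probabilities (Theorem~\ref{thm:up}). The examples do
not contradict the synchronous statements of~\cite{LSS25}; they show how far
those can be carried over to the implementation.

Section~\ref{sec:back} states the problem, and Section~\ref{sec:model} describes
the asynchronous method. The lower bounds are proved in Section~\ref{sec:low}
and the convergence results in Section~\ref{sec:up}. Section~\ref{sec:num} draws
the consequences for speedup and identification, and Section~\ref{sec:fin}
discusses what remains open.

\section{Background}\label{sec:back}

We study the problem
\begin{equation}\label{eq:prob}
 \min_{x\in\R^m}\ F(x)=\phi(Ax)+\psi(x),\qquad
 \phi(z)=\sum_j\phi_j(z_j),\quad \psi(x)=\sum_{i=1}^m\psi_i(x_i).
\end{equation}
Each $\phi_j:\R\to\R$ is convex with a $1$-Lipschitz derivative. Each $\psi_i$
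is proper, closed and convex, and includes any bounds on $x_i$. The columns
$a_i$ of $A$ have unit norm, which is a scaling of the variables, and each row
has at most $\omega$ nonzeros. Thus $\phi(Ax)$ is partially separable of degree
$\omega$. The Lasso corresponds to $\phi(z)=\frac12\|z-b\|^2$ and
$\psi=\lambda\|\cdot\|_1$. As in the experiments of~\cite{LSS25}, blocks have
size one.

We assume that the solution set $\mathcal X^*$ is nonempty and write $F^*$ for
the optimal value. We say that $F$ has \emph{quadratic growth} $\mu\in(0,1]$ if
$F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ for all $x$.

Coordinates are drawn with probabilities $p_i\ge p_{\min}>0$, and $\pi$ is the
sum of the $\omega$ largest ones. A coordinate $i$ \emph{touches} row $j$ if
$A_{ji}\ne0$, so a draw touches a given row with probability at most $\pi$. For
integers $N\ge\tau\ge2$, set
\[
 \rho=\tau\pi,\qquad \kappa=\min\{1,\rho\},\qquad K=N/\tau .
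\]
Then $\beta_*=1+N\pi\kappa^2\ge\rho$.

In~\cite{LSS25}, the coordinates believed to be at a bound form a set $\J$ and
have probability $1/q$. The others form a set $\I$ and have probability
$\delta_{DP}/q$, where $\delta_{DP}\ge1$ and $q=\delta_{DP}|\I|+|\J|$. The
factor prescribed there is
\begin{equation}\label{eq:beta0}
 \beta_0=1+\frac{(\tau-1)(\delta_{DP}\min\{|\I|,\omega\}+\min\{|\J|,\omega\})}{q}
 \le1+2\rho .
\end{equation}

Norms are Euclidean. Absolute values and inequalities between vectors are taken
entrywise. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

\section{On the asynchronous implementation}\label{sec:model}

We model the shared vector of~\cite{LSS25} as a stored copy $z$ of $Ax$, from
which the partial derivatives are computed. For the Lasso, this amounts to
storing the residual. Algorithm~\ref{alg} describes one cycle. Identification
may change $p$ between cycles, and $x_{[k]}$ denotes the point reached after $k$
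cycles.

\begin{algorithm}[ht]
\caption{One cycle with nonatomic writes}\label{alg}
\begin{algorithmic}[1]
\State Take $x^0\in\operatorname{dom}\psi$, a distribution $p$, a length $N$ and $\beta\ge1$.
\State (Correction) Compute $z=Ax^0$.
\For{$t=0,\dots,N-1$, with overlapping steps,}
 \State Draw $i=i_t$ from $p$ and read a value $\hat z^t$ of $z$.
 \State Let $h_t$ minimize
   $a_i^T\nabla\phi(\hat z^t)h+\frac\beta2h^2+\psi_i(x^t_i+h)$.
 \State Set $x^{t+1}=x^t+h_te_i$ and try to add $w^t=h_ta_i$ to $z$.
\EndFor
\State Wait for all threads and return $x^N$.
\end{algorithmic}
\end{algorithm}

As in~\cite{CCT21a}, the single number $x_i$ is updated atomically, so repeated
draws preserve feasibility. The entries of $z$ are unprotected. A
\emph{schedule} decides what each step reads and which writes are lost. Below,
all step indices are restricted to $0,\dots,N-1$.

\begin{assumption}\label{ass:model}
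There is a filtration $(\F_t)_{t\ge0}$, constant for $t\ge N$, with the
following properties.
\begin{enumerate}
\item[(a)] The draw $i_t$ is independent of $\F_t$. Both $i_t$ and $\hat z^t$
are $\F_{t+1}$-measurable.
\item[(b)] The lost part $d^t$ of $w^t$ is $\F_{t+\tau}$-measurable and satisfies
$d^t_j\in\{0,w^t_j\}$. It can be nonzero in row $j$ only if $i_s$ touches that
row for some $s$ with $0<|s-t|<\tau$.
\item[(c)] Each entry $\hat z^t_j$ equals
$(Ax^0)_j+\sum_{s\le t-\tau}(w^s_j-d^s_j)$ plus the sum of some of the $w^s_j$
with $t-\tau<s<t$.
\end{enumerate}
\end{assumption}

Reads may be inconsistent and may depend on $i_t$, and either of two conflicting
writes may be lost. We regard $\tau$ as the number of threads, as is appropriate
when steps have similar durations. Part~(a) excludes any influence of later
draws on earlier steps. This is a common but real restriction;
see~\cite{CCT21a,Mania17}. It limits the scope of the convergence results only,
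since the lower bounds use an execution of $\tau$ threads in lock step.

\section{Lower bounds}\label{sec:low}

\subsection{A divergent example}

\begin{assumption}\label{ass:low}
The number $\omega$ is even, $\tau$ divides $N$, and the $\omega$ likeliest
coordinates are equally likely.
\end{assumption}

The last condition holds for uniform sampling, and for the distribution
of~\cite{LSS25} when $|\I|\ge\omega$. We keep $p$ fixed and split these $\omega$
coordinates into halves $C_+$ and $C_-$. Among $\tau$ draws, let $n_\pm$ fall in
$C_\pm$, and put
\[
 n=n_++n_-,\qquad P=\Prob(n\ge1),\qquad
 \theta=\frac{\Prob(n_+\ge1,\ n_-\ge1)}{P},\qquad
 \bar\sigma=\frac{\theta^2}{1+\theta^2}.
\]

\begin{lemma}\label{lem:theta}
We have $\kappa/10\le\theta\le\rho/2$ and $\kappa^2/101\le\bar\sigma\le1/2$.
\end{lemma}
\begin{proof}
Since $n$ is binomial with parameters $\tau$ and $\pi$,
\[
 \Prob(n=2)\ge\tfrac12(\tau-1)\pi\,\Prob(n=1)\ge\tfrac14\rho\,\Prob(n=1).
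\]
Hence $\Prob(n\ge2\mid n\ge1)\ge\rho/(4+\rho)\ge\kappa/5$. Given $n\ge2$, both
halves are drawn with probability at least $1/2$, so $\theta\ge\kappa/10$. After
the first draw in $C_+\cup C_-$, each remaining draw falls in the opposite half
with probability $\pi/2$, so $\theta\le\rho/2$. The bounds on $\bar\sigma$ follow
from $\kappa/10\le\theta\le1$.
\end{proof}

Fix $0<\sigma\le\bar\sigma$ and let $c=\sqrt{\sigma/2}/\theta$. In the first
three rows, define the orthogonal vectors
\[
 v=\tfrac1{\sqrt2}(-1,1,0)^T,\qquad
 \bar a=\big(c,\ c,\ \sqrt{1-\sigma-2c^2}\big)^T .
\]
The root is real because $\sigma\le\bar\sigma$. Every coordinate in $C_\pm$
receives the unit column
\begin{equation}\label{eq:cols}
 a_\pm=\bar a\pm\sqrt\sigma\,v
 =\big(c(1\mp\theta),\ c(1\pm\theta),\ \sqrt{1-\sigma-2c^2}\big)^T .
\end{equation}
Each other coordinate has a single entry $1$ in a row of its own. We take
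$F(x)=\frac12\|Ax-b\|^2$ with $b=-v$ and start at $x_{[0]}=0$. Then $F(0)=1/2$
and $F^*=0$.

The schedule groups the steps into \emph{rounds} of $\tau$. All steps of a round
read the vector stored at its beginning. In each touched row, exactly one write
of the round survives. Row~1 keeps the last write from $C_+$, if there is one,
and row~2 keeps the last write from $C_-$, if there is one. In every other case,
the last write survives. This happens if all threads load before any of them
stores, and the stores reach the first two rows in different orders.
Assumption~\ref{ass:model} holds, and the rule does not look at the iterates.

\begin{lemma}\label{lem:mean}
Suppose that the first $\ell$ rounds of a cycle use the deterministic factors
$\beta_1,\dots,\beta_\ell$. Conditionally on the start of the cycle,
\[
 \E\,v^T(Ax^{\ell\tau}-b)
 =\Big(1-\rho\sigma\sum_{s=1}^{\ell}\frac1{\beta_s}\Big)\,v^T(Ax^0-b).
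\]
\end{lemma}
\begin{proof}
Consider round $s$, and let $r=z-b$ be the stored residual at its beginning. A
draw in $C_\pm$ makes the step $h_\pm=-a_\pm^Tr/\beta_s$. The half $C_+$ is
drawn with probability $P(1+\theta)/2$, and $C_-$ is drawn without $C_+$ with
probability $P(1-\theta)/2$. The expected change of $r_1$ is therefore
\[
 \frac{P(1+\theta)}2c(1-\theta)h_++\frac{P(1-\theta)}2c(1+\theta)h_-
 =\frac{Pc(1-\theta^2)}2(h_++h_-).
\]
By symmetry, $r_2$ has the same expected change. Thus $v^Tr$ is a martingale
along the cycle, with mean $v^T(Ax^0-b)$.

All steps, however, are applied to $x$. The expected change of $v^T(Ax-b)$ in
the round is $\frac\rho2\sqrt\sigma(h_+-h_-)=-\rho\sigma\,v^Tr/\beta_s$. Summing
over the rounds proves the claim.
\end{proof}

On average, the threads see no progress along $v$ and keep correcting the same
error until the cycle ends. They read through one matrix and write through
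another, as in the unmatched projector pairs of tomography~\cite{EH18}.

\begin{theorem}\label{thm:div}
Under Assumption~\ref{ass:low}, the example satisfies
\begin{equation}\label{eq:div}
 \E F(x_{[k]})\ge\Big(1-\frac{N\pi\sigma}{\beta}\Big)^{2k}F(0),\qquad k\ge0 .
\end{equation}
For $\sigma=\bar\sigma$, the expected objective thus tends to infinity
geometrically if $\beta<N\pi\bar\sigma/2$, and in particular if
\[
 \beta<\frac{N\pi\min\{1,\tau\pi\}^2}{202}.
\]
The divergence persists if $\lambda\|x\|_1$ is added to $F$ with $\lambda>0$
sufficiently small.
\end{theorem}
\begin{proof}
Let $\Lambda=N\pi\sigma/\beta$ and $m_k=\E\,v^T(Ax_{[k]}-b)$.
Lemma~\ref{lem:mean} gives $m_k=(1-\Lambda)^k$, and Jensen's inequality gives
$\E F(x_{[k]})\ge m_k^2/2$. This proves~\eqref{eq:div}, and
Lemma~\ref{lem:theta} gives the explicit condition.

With the $\ell_1$ term, each step differs from $-a_i^Tr/\beta$ by at most
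$\lambda/\beta$. For fixed draws, the residual at the end of a cycle is linear in
the initial residual and these $N$ perturbations. There are finitely many
sequences of draws, so $|m_{k+1}-(1-\Lambda)m_k|\le B\lambda$ with $B$
independent of $k$ and $\lambda$. As $m_0=1$, the sequence $|m_k|$ grows
geometrically when $B\lambda<\Lambda-2$.
\end{proof}

A large expectation could be due to unlikely runs. The next result shows that,
when conflicts are rare, the growth occurs in most runs.

\begin{proposition}\label{prop:hp}
Let Assumption~\ref{ass:low} hold, let $1\le\beta\le N\pi\kappa^2/404$, and take
$\sigma=4\beta/(N\pi)$. With probability at least $1-O(k\rho)$, we have
$F(x_{[j]})\ge4^jF(0)$ for all $j\le k$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:theta} gives $\sigma\le\bar\sigma\le\theta^2$. We may assume
$\rho\le1/14$, so that $\rho/2\le P\le\rho$. Put $\alpha=1/\beta$ and note that
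$K\rho\alpha\sigma=4$. After $\ell$ rounds of a cycle, let $\xi_\ell,\zeta_\ell$
be the inner products of the stored residual with $v,\bar a$. Let
$X_\ell,Z_\ell$ be those of the true residual. We claim that
\begin{equation}\label{eq:claim}
 X_0=1,\ |Z_0|\le1\quad\Longrightarrow\quad
 \E(X_K+3)^2+\E Z_K^2\lesssim\rho .
\end{equation}
Then $|X_K|\ge2$ and $|Z_K|\le1$ with probability $1-O(\rho)$. The first cycle
starts from $(X,Z)=(1,0)$ and $F\ge X^2/2$, so the proposition follows by
homogeneity and a union bound.

Write $n'=n_+-n_-$. Since $h_\pm=-\alpha(\zeta\pm\sqrt\sigma\xi)$, one round
changes $X$, $Z$ and $\zeta$, respectively, by
\[
 -\alpha(\sigma n\xi+\sqrt\sigma n'\zeta),\qquad
 -\alpha(1-\sigma)(n\zeta+\sqrt\sigma n'\xi),\qquad
 -\alpha(g\zeta+\sqrt\sigma g'\xi).
\]
The pair $(g,g')$ and the change of $\xi$ vanish if $n=0$. Otherwise they are
\[
\begin{array}{l|c|c|c}
 \text{halves drawn}& g&g'&\text{change of }\xi\\ \hline
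 C_\pm\text{ only}&1-\sigma&\pm(1-\sigma)&\pm\sqrt\sigma\,h_\pm\\
 \text{both}&1-\sigma-\sigma/\theta&\pm(1-\sigma-2c^2)&\alpha\sigma(1-\theta)\xi/\theta
\end{array}
\]
where the sign in the second line is that of the last draw in $C_+\cup C_-$.
Thus $\frac12\le g\le1$ when $n\ge1$, and $\E g'=\E gg'=0$ by symmetry. Using
$\sigma/\theta\le\theta$ and the martingale property of $\xi$, we get
\begin{align*}
 \E\zeta_{\ell+1}^2&\le(1-\alpha P/2)\E\zeta_\ell^2+\alpha^2\sigma P\,\E\xi_\ell^2,\\
 0\le\E\xi_{\ell+1}^2-\E\xi_\ell^2
 &\le\alpha^2\sigma P(\E\zeta_\ell^2+\theta\,\E\xi_\ell^2).
\end{align*}
Let $V=\E\xi_K^2\ge1$. Summing the first line over $\ell<K$ gives
$\alpha P\sum_\ell\E\zeta_\ell^2\le10V$. Summing the second then gives
$V-1\le(10\sigma+4\theta)V\le7\rho V$. Hence $V\le2$ and
\[
 \E(\xi_\ell-1)^2\le14\rho,\qquad
 \E\zeta_K^2\le e^{-1/\sigma}+4\sigma\le5\sigma,\qquad
 S:=\alpha\rho\sum_{\ell<K}\E(\zeta_\ell^2+\sigma\xi_\ell^2)\le48 .
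\]

Now $X_K+3$ equals $-\alpha\sigma\rho\sum_{\ell<K}(\xi_\ell-1)$ plus a sum of
martingale differences. The first term has mean square $O(\rho)$. The second has
mean square at most $2\sigma S$, because $n$ and $n'$ have variance at most
$\rho$.

For $Z_K$, let $\chi=(1-\sigma)\rho/\E g$. Since
$\Prob(n=1)\ge\rho(1-\rho)$, we have $1\le\chi\le1/(1-\rho)$. The process
$Z-\chi\zeta$ is a martingale. The coefficients $(1-\sigma)n-\chi g$ and
$(1-\sigma)n'-\chi g'$ in its increments are zero for $n=0$, $O(\rho)$ for $n=1$,
and $O(n)$ for $n\ge2$. As $\E\,n(n-1)\le\rho^2$, their mean squares are
$O(\rho^2)$. The martingale therefore has total variance $O(\rho S)$. It starts
at $(1-\chi)Z_0=O(\rho)$, so $\E Z_K^2\lesssim\rho$. This
proves~\eqref{eq:claim}.
\end{proof}

\subsection{Other step sizes and correction times}

One may try to avoid the example by varying the parameters. We allow the
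following freedom.

\begin{definition}
A \textbf{preplanned variant} of Algorithm~\ref{alg} chooses a factor $\beta>0$
for each round and a number of rounds for each cycle. The starting point of each
cycle, and the output, are affine combinations of the initial point and the
iterates at the ends of earlier rounds. These choices may depend on the problem,
but not on the draws.
\end{definition}

By Lemma~\ref{lem:mean}, a cycle of any length acts on the mean along $v$ like a
single gradient step. We can therefore use the Chebyshev argument of
Nemirovsky~\cite{Nem92}, applied to expected iterates as in~\cite{AS16}.

\begin{theorem}\label{thm:plan}
Let the sampling be uniform, let $\omega$ be even, and let $k\ge1$ satisfy
$(k+1)\omega\le m$. Put $L=\omega\bar\sigma\ge\omega\kappa^2/101$, and let
$\mu\in(0,1]$ be less than $L$. There are a least-squares problem with quadratic
growth $\mu$ and $F^*=0$, and a lock-step schedule, for which the following
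holds. The output $x$ of every preplanned variant that starts at $0$ and uses at
most $k$ cycles satisfies
\[
 \E F(x)\ge\Big(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^{2k}F(0).
\]
\end{theorem}
\begin{proof}
Let $\mathcal T$ be the Chebyshev polynomial of degree $k$ transported to
$[\mu,L]$. It takes the values $\pm1$ alternately at points $t_0<\dots<t_k$ of
this interval. Let $Q_0,\dots,Q_k$ be the Lagrange polynomials of these points.
The numbers $Q_j(0)$ also alternate in sign, so
\[
 W:=\sum_j|Q_j(0)|=|\mathcal T(0)|
 \le\Big(\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu}\Big)^k .
\]
Set $\nu_j=|Q_j(0)|/W$. Place $k+1$ copies of~\eqref{eq:cols} on disjoint rows
and columns, with parameters $\sigma_j=t_j/\omega$ and directions $v_j$. Give
the remaining columns rows of their own, use the preceding schedule in each
copy, and let $b=-\sum_j\sqrt{\nu_j}\,v_j$. Then $F(0)=1/2$ and $F^*=0$. The
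nonzero eigenvalues of $A^TA$ are among $t_j$, $\omega(1-\sigma_j)\ge1$ and $1$,
so $F$ has quadratic growth $\mu$.

We claim that each admissible point $x$ formed from the first $s$ cycles has a
polynomial $Q$, of degree at most $s$ and with $Q(0)=1$, such that
\[
 \E\,v_j^T(Ax-b)=\sqrt{\nu_j}\,Q(t_j),\qquad j=0,\dots,k .
\]
Indeed, this holds at $0$ and is preserved by affine combinations. By
Lemma~\ref{lem:mean}, any number of rounds of a new cycle multiplies $Q(t)$ by a
factor $1-\gamma t$, with $\gamma$ independent of $j$.

For the output, $1=\sum_jQ_j(0)Q(t_j)\le W\sum_j\nu_j|Q(t_j)|$. Two uses of
Jensen's inequality give $2\E F(x)\ge\sum_j\nu_jQ(t_j)^2\ge W^{-2}$.
\end{proof}

\section{Convergence results}\label{sec:up}

We now show that no example forces a larger order than~\eqref{eq:star}. We work
under Assumption~\ref{ass:model} with one cycle, conditionally on its start.
Assumption~\ref{ass:low} is not needed.

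It is convenient to append the $m\times m$ identity to $A$. In the new rows we
take $\phi_j=0$, with exact reads and no losses. The algorithm is unchanged, a
draw still touches each row with probability at most $\pi$, and now
$\|a_i\|^2=2$. Define
\begin{gather*}
 H=\sum_t\E h_t^2,\qquad y^t=Ax^0+\sum_{s<t}(w^s-d^s),\qquad
 t^-=\max\{0,t-2\tau\},\\
 \bar d^t=\E[d^t\mid\F_{t^-}],\qquad \Xi^t=\sum_{s<t}(d^s-\bar d^s),
\end{gather*}
where $y^t=Ax^0$ for $t\le0$. We partition the steps into consecutive
\emph{windows} of length $\tau$, the last one possibly shorter.

\subsection{The size of the lost writes}

\begin{lemma}\label{lem:basic}
Let each $\xi_t$ be an $\F_{t+1}$-measurable scalar, let $y$ be an
$\F_t$-measurable vector, and let $T$ be a set of steps. Then
\begin{gather}
 \E\big\|\E[\,|a_{i_t}|\xi_t\mid\F_t]\big\|^2\le2\pi\,\E\xi_t^2,\label{eq:b1}\\
 \E(|a_{i_t}|^Ty)^2\le2\pi\,\E\|y\|^2,\label{eq:b2}\\
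 \E\Big\|\sum_{t\in T}|a_{i_t}|\xi_t\Big\|^2
 \le4(1+|T|\pi)\sum_{t\in T}\E\xi_t^2.\label{eq:b3}
\end{gather}
\end{lemma}
\begin{proof}
Row $j$ is touched with conditional probability at most $\pi$, so Cauchy--Schwarz
gives $(\E[|A_{ji_t}|\xi_t\mid\F_t])^2\le\pi\E[A_{ji_t}^2\xi_t^2\mid\F_t]$.
Summing over $j$ proves~\eqref{eq:b1}. For~\eqref{eq:b2}, average the inequality
$(|a_i|^Ty)^2\le2\sum_{j:A_{ji}\ne0}y_j^2$. For~\eqref{eq:b3}, split each term
into its mean given $\F_t$ and a martingale difference. The sum of the
differences has mean square at most $2\sum_T\E\xi_t^2$. By~\eqref{eq:b1}, the sum
of the means has mean square at most $2|T|\pi\sum_T\E\xi_t^2$.
\end{proof}

The next lemma separates the drift of the lost writes from their fluctuation.
The factor $\kappa^2$ in the drift is the one that appears in~\eqref{eq:star}.

\begin{lemma}\label{lem:lost}
For $0\le t\le N$,
\[
 \sum_s\E\|\bar d^s\|^2\lesssim\pi\kappa^2H,\qquad \E\|\Xi^t\|^2\lesssim\rho H .
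\]
\end{lemma}
\begin{proof}
We first prove the left inequality, together with
\begin{equation}\label{eq:win}
 \sum_{\text{windows }T}\E\Big\|\sum_{t\in T}|d^t|\Big\|^2\lesssim\rho H .
\end{equation}
If $\rho\ge1$, both follow from $|d^t|\le|w^t|$, \eqref{eq:b1}
and~\eqref{eq:b3}. Suppose that $\rho<1$.

The step $h_t$ may be correlated with the draws that conflict with it, so we
compare it with one that is not. Put $t'=\max\{0,t-\tau\}$. For each $i$, let
$\bar h^t_i$ be the step computed from $x_i^{t'}$ and $y^{t-2\tau}$ in place of
$x_i^t$ and $\hat z^t$. The vector $\bar h^t$ is $\F_{t'}$-measurable. A proximal
step is $1$-Lipschitz in $x_i$ and $1/\beta$-Lipschitz in the partial derivative.
Since the appended rows record the changes of $x$,
\[
 |h_t-\bar h^t_{i_t}|\le\gamma_t:=|a_{i_t}|^T\sum_{t^-\le s<t}|w^s| .
\]
Write $\xi_t=|\bar h^t_{i_t}|$. By~\eqref{eq:b2} and~\eqref{eq:b3},
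\begin{equation}\label{eq:gam}
 \sum_t\E\gamma_t^2\lesssim\rho H,\qquad\text{and hence}\qquad
 \sum_t\E\xi_t^2\lesssim H .
\end{equation}
Let $\chi^t_j$ indicate that some $i_s$ with $0<|s-t|<\tau$ touches row $j$. It
is independent of the pair $(\F_{t'},i_t)$ and has mean at most $2\rho$. By
Assumption~\ref{ass:model}(b),
\[
 |d^t|\le U^t+Y^t,\qquad U^t_j=\chi^t_j|A_{ji_t}|\xi_t,\qquad
 Y^t=|a_{i_t}|\gamma_t .
\]

For the drift, let $V^t=\sum_ip_i|a_i||\bar h_i^t|$. Then
$\E[U^t\mid\F_{t'}]\le2\rho V^t$, and $\E\|V^t\|^2\le2\pi\E\xi_t^2$
by~\eqref{eq:b1}. Moreover,
\[
 \E[Y^t\mid\F_{t^-}]
 =\Big(\sum_ip_i|a_i||a_i|^T\Big)\sum_{t^-\le s<t}\E[\,|w^s|\mid\F_{t^-}].
\]
The matrix has norm at most $2\pi$ by~\eqref{eq:b2}. Using~\eqref{eq:b1} again,
\[
 \E\|\bar d^t\|^2\lesssim\pi\rho^2\E\xi_t^2+\pi^3\tau\sum_{t^-\le s<t}\E h_s^2 .
\]
The sum over $t$ is $O(\pi\rho^2H)$, as required.

For~\eqref{eq:win}, the terms $Y^t$ contribute $O(\rho H)$ by~\eqref{eq:b3}
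and~\eqref{eq:gam}. We also have $\E\|U^t\|^2\le4\rho\E\xi_t^2$. If $s\ne t$ lie
in one window, then $\bar h^s$ and $\bar h^t$ are known at its beginning. By
independence of the draws,
\[
 \E\ip{U^s}{U^t}\le\E\ip{V^s}{V^t}\le\pi(\E\xi_s^2+\E\xi_t^2).
\]
Thus the terms $U^t$ also contribute $O(\rho H)$, which proves~\eqref{eq:win}.

Finally, $d^s-\bar d^s$ is $\F_{s+\tau}$-measurable and has mean zero given
$\F_{s^-}$. The contributions to $\Xi^t$ of windows whose indices differ by at
least four are therefore orthogonal in $L^2$. Splitting the windows into four
classes gives
\[
 \E\|\Xi^t\|^2\lesssim\sum_T\E\Big\|\sum_{s\in T}|d^s|\Big\|^2
 +\tau\sum_s\E\|\bar d^s\|^2\lesssim\rho H. \qedhere
\]
\end{proof}

\subsection{Expected decrease along a cycle}

Assume from now on that $\eta:=\beta_*/\beta\le1$. The decrease predicted at
step $t$, and its expected total, are
\[
 \delta_t=-\ip{\nabla\phi(\hat z^t)}{w^t}-\psi(x^{t+1})+\psi(x^t),\qquad
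 \Delta=\sum_t\E\delta_t .
\]
Optimality of $h_t$ gives $\delta_t\ge\beta h_t^2$, so $H\le\Delta/\beta$. For
$0\le t\le N$, let
\[
 z^t=y^{t-3\tau},\qquad u^t=\nabla\phi(z^t),\qquad
 M^t=\sum_{t-3\tau\le s<t}|w^s| .
\]
The vector $u^t$ is $\F_{t^-}$-measurable. Any two of $z^t$, $y^t$ and
$\hat z^t$ differ entrywise by at most $M^t$. Since $\phi$ is separable, so do
their images under $\nabla\phi$. From~\eqref{eq:b3} and Lemma~\ref{lem:lost},
\begin{gather}
 \E\|M^t\|^2\lesssim(1+\rho)\sum_{t-3\tau\le s<t}\E h_s^2\lesssim\eta\Delta,\label{eq:M}\\
 N\sum_s\E\|\bar d^s\|^2\lesssim\eta\Delta,\qquad
 \E\|Ax^t-y^t\|^2=\E\Big\|\sum_{s<t}d^s\Big\|^2\lesssim\eta\Delta .\label{eq:D}
\end{gather}
We also need the decrease available in the model built at $z^t$:
\[
 g^t_i=\max_h\Big\{-a_i^Tu^t\,h-\frac\beta2h^2-\psi_i(x_i^t+h)+\psi_i(x_i^t)\Big\}\ge0,
 \qquad G_t=\E\sum_ip_ig_i^t .
\]

\begin{lemma}\label{lem:step}
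We have $\sum_tG_t\lesssim\Delta$. Moreover,
\begin{equation}\label{eq:step}
 \phi(y^{t+1})+\psi(x^{t+1})-\phi(y^t)-\psi(x^t)
 =-\delta_t-\ip{u^t}{d^t}+\varepsilon_t,
\end{equation}
where $\sum_t\E|\varepsilon_t|\lesssim\eta\Delta$.
\end{lemma}
\begin{proof}
Put $i=i_t$, $\hat u=\nabla\phi(\hat z^t)$ and $r_t=a_i^T(u^t-\hat u)$. Since
$-a_i^T\hat u-\beta h_t\in\partial\psi_i(x_i^{t+1})$,
\[
 g_i^t\le\delta_t-\beta h_t^2+\max_h\Big\{(\beta h_t-r_t)h-\frac\beta2h^2\Big\}
 \le\delta_t+\frac{r_t^2}\beta .
\]
Here $|r_t|\le|a_i|^TM^t$. By~\eqref{eq:b2} and~\eqref{eq:M},
$\sum_t\E r_t^2\lesssim\rho(1+\rho)H\lesssim\beta\Delta$. As
$G_t=\E g^t_{i_t}$, the first claim follows.

By smoothness, the $\varepsilon_t$ defined by~\eqref{eq:step} differs by at most
$\frac12\|w^t\|^2$ from
\[
 \ip{\nabla\phi(y^t)-\hat u}{w^t-d^t}+\ip{u^t-\hat u}{d^t}.
\]
Since $|w^t-d^t|+|d^t|=|w^t|$, we get
$|\varepsilon_t|\le\ip{M^t}{|w^t|}+\frac12\|w^t\|^2$. The sum of these bounds
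over a window is at most $\|\sum_{s\in T}|w^s|\|^2$, where $T$ consists of that
window and the three preceding ones. Now apply~\eqref{eq:b3}.
\end{proof}

The harm done by a lost write depends on how much the gradient changes before
the next correction. We bound this change by the predicted decrease.

\begin{lemma}\label{lem:move}
For $0\le t\le N$,
\[
 \sum_{s<t}\E\|u^t-u^s\|^2\lesssim N\Delta,\qquad
 \E\|u^t-u^0\|^2\lesssim K^{1/3}\Delta .
\]
\end{lemma}
\begin{proof}
We first show that, for $s<t$,
\begin{equation}\label{eq:move}
 \E\|u^t-u^s\|^2\lesssim(t-s)G_s+\Delta .
\end{equation}
Let $D(y)=\phi(y)-\phi(z^s)-\ip{u^s}{y-z^s}$. Summing~\eqref{eq:step} over the
steps $s\le r<t$ gives
\begin{equation}\label{eq:breg}
 D(y^t)=D(y^s)+\Gamma-\sum_r\delta_r-\sum_r\ip{u^r-u^s}{d^r}+\sum_r\varepsilon_r,
\end{equation}
where $\Gamma=\sum_i\Gamma_i(x_i^t-x_i^s)$ and
$\Gamma_i(h)=-a_i^Tu^s\,h-\psi_i(x_i^s+h)+\psi_i(x_i^s)$.

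Suppose that coordinate $i$ is drawn $n\ge1$ times in these steps and moves by
$h$ in total. Since $\Gamma_i$ is concave and vanishes at zero,
\[
 \Gamma_i(h)\le n\Gamma_i(h/n)\le ng_i^s+\frac{\beta h^2}{2n}
 \le\sum_{r:\,i_r=i}\Big(g_i^s+\frac\beta2h_r^2\Big).
\]
Coordinates that are not drawn contribute zero. The draws $i_r$ are independent
of $g^s$, so $\E(\Gamma-\sum_r\delta_r)\le(t-s)G_s$.

Let $R^2=\max_{s\le r\le t}\E\|u^r-u^s\|^2$. As $u^r-u^s$ is
$\F_{r^-}$-measurable, we may replace $d^r$ by $\bar d^r$ in the expectation
of~\eqref{eq:breg}. By~\eqref{eq:D}, the corresponding sum is
$O(R\sqrt\Delta)$. Smoothness and convexity give
$D(y^s)\le\frac12\|M^s\|^2$ and $D(y^t)\ge\frac12\|\nabla\phi(y^t)-u^s\|^2$.
Together with $\|u^t-\nabla\phi(y^t)\|\le\|M^t\|$, this yields
\[
 \E\|u^t-u^s\|^2\lesssim(t-s)G_s+\Delta+R\sqrt\Delta .
\]
The same bound holds with any $r\in[s,t]$ in place of $t$ on the left. It
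therefore holds for $R^2$, which proves~\eqref{eq:move}.

Summing~\eqref{eq:move} over $s$ and using Lemma~\ref{lem:step} proves the first
claim. For the second, let $t\ge1$ and $n_j=\min\{t,\tau K^{j/3}\}$ for
$j=0,\dots,3$. For $j\le2$, let $s_j$ be the first minimizer of $G_s$ over the
integers $0\le s<n_j$, and let $s_3=n_3=t$. Then $s_0\le s_1\le s_2\le s_3$, and
\[
 G_{s_j}\lesssim\Delta/n_j,\qquad s_{j+1}-s_j\le K^{1/3}n_j,\qquad j=0,1,2 .
\]
Also $u^{s_0}=u^0$, because $s_0<\tau$. Three applications of~\eqref{eq:move}
finish the proof.
\end{proof}

\begin{theorem}\label{thm:up}
There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property.
Let Assumption~\ref{ass:model} hold and let
\[
 \beta\ge C_1\big(1+N\pi\min\{1,\tau\pi\}^2\big).
\]
For every $\bar x\in\operatorname{dom}\psi$ and
$0<\vartheta\le\min\{p_{\min},1/N\}$, one cycle satisfies
\begin{equation}\label{eq:up}
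 \E F(x^N)\le F(x^0)-c_1N\vartheta
 \Big(F(x^0)-F(\bar x)-\beta\vartheta\sum_i\frac{(\bar x_i-x_i^0)^2}{p_i}\Big).
\end{equation}
If no write is lost, $\beta\ge C_1(1+\tau\pi)$ suffices.
\end{theorem}
\begin{proof}
Fix $t\le N$ and let $e=Ax^t-y^t=\sum_{s<t}d^s$. By smoothness,
\[
 |\phi(Ax^t)-\phi(y^t)-\ip{u^t}{e}|\le\|M^t\|\|e\|+\tfrac12\|e\|^2 .
\]
Summing~\eqref{eq:step} and using~\eqref{eq:M} and~\eqref{eq:D}, we obtain
\[
 \E F(x^t)-F(x^0)+\sum_{s<t}\E\delta_s
 =\sum_{s<t}\E\ip{u^t-u^s}{d^s}+O(\eta\Delta).
\]
Since $\E\ip{u^s-u^0}{d^s-\bar d^s}=0$, the sum on the right equals
\[
 \sum_{s<t}\E\ip{u^t-u^s}{\bar d^s}+\E\ip{u^t-u^0}{\Xi^t}.
\]
By Cauchy--Schwarz and Lemmas~\ref{lem:lost} and~\ref{lem:move}, its absolute
value is at most a constant times
\[
 \sqrt{N\pi\kappa^2H\Delta}+\sqrt{K^{1/3}\rho H\Delta}.
\]
We have $K^{1/3}\rho\le\beta_*$. Indeed, $\beta_*=1+K\rho^3$ if $\rho\le1$, and
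$\beta_*=1+K\rho$ otherwise. Both roots are thus at most $\sqrt\eta\,\Delta$. If
$C_1$ is large enough, the total error is at most $\Delta/2$ in absolute value.
Hence
\begin{equation}\label{eq:two}
 \E F(x^N)\le F(x^0)-\tfrac12\Delta,\qquad
 \E F(x^t)\ge F(x^0)-\tfrac32\Delta\quad(t\le N).
\end{equation}

It remains to bound $\Delta$ from below. Write $\|x\|_p^2=\sum_ix_i^2/p_i$.
Convexity and smoothness at $z^t$ give
\[
 \ip{u^t}{A(\bar x-x^t)}\le\phi(A\bar x)-\phi(Ax^t)+\tfrac12\|Ax^t-z^t\|^2 .
\]
Insert $h=(\vartheta/p_i)(\bar x_i-x_i^t)$ in the definition of $g_i^t$. Since
$\vartheta\le p_i$ and $\psi_i$ is convex,
\[
 \sum_ip_ig_i^t\ge\vartheta\Big(F(x^t)-F(\bar x)-\tfrac12\|Ax^t-z^t\|^2\Big)
 -\frac{\beta\vartheta^2}2\|\bar x-x^t\|_p^2 .
\]
By~\eqref{eq:M} and~\eqref{eq:D}, $\E\|Ax^t-z^t\|^2\lesssim\Delta$. The splitting
used for~\eqref{eq:b3}, applied to one coordinate, gives
$\E(x_i^t-x_i^0)^2\le2(1+Np_i)\sum_s\E[h_s^2\mathbf 1_{\{i_s=i\}}]$. Therefore
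$\E\|x^t-x^0\|_p^2\le4H/\vartheta\le4\Delta/(\beta\vartheta)$.
With~\eqref{eq:two}, we get
\[
 G_t\ge\vartheta\big(F(x^0)-F(\bar x)-\beta\vartheta\|\bar x-x^0\|_p^2\big)
 -O(\vartheta\Delta).
\]
Sum over the $N$ steps and use $N\vartheta\le1$ and $\sum_tG_t\lesssim\Delta$.
The first inequality in~\eqref{eq:two} then gives~\eqref{eq:up}.

If no write is lost, all terms containing $d^s$, $\bar d^s$ or $\Xi^t$ vanish,
and the same argument applies with $\eta=(1+\rho)/\beta$.
\end{proof}

\begin{corollary}\label{cor:conv}
Suppose that each cycle selects $(p,N,\beta)$, as a function of the past, from a
finite set of triples, and satisfies the hypotheses of Theorem~\ref{thm:up}.
\begin{enumerate}
\item[(i)] If $\mathcal X^*$ is bounded, then $F(x_{[k]})\to F^*$ almost surely.
\item[(ii)] If $F$ has quadratic growth $\mu$, then, conditionally on its start,
each cycle satisfies
\[
 \E F(x^N)-F^*\le\Big(1-\frac{c_1}8\min\Big\{1,\frac{Np_{\min}\mu}{\beta}\Big\}\Big)
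 (F(x^0)-F^*).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Taking $\bar x=x^0$ in~\eqref{eq:up} shows that $F(x_{[k]})-F^*$ is a nonnegative
supermartingale. Almost surely, it converges and its conditional expected
decreases tend to zero. In case~(i) the level sets are bounded, so $(x_{[k]})$ is
almost surely bounded. On such a path, \eqref{eq:up} with a fixed
$\bar x\in\mathcal X^*$ gives $\lim_kF(x_{[k]})-F^*\le B\vartheta$ for all small
$\vartheta$, where $B$ depends on the path. Let $\vartheta\to0$.

For~(ii), let $\bar x$ be the projection of $x^0$ onto $\mathcal X^*$, and take
$\vartheta=\min\{1/N,p_{\min}\mu/(4\beta)\}$. The bracket in~\eqref{eq:up} is
then at least $(F(x^0)-F^*)/2$.
\end{proof}

Under Assumption~\ref{ass:low}, consider the least $\beta\ge1$ above which
convergence in expectation holds for all schedules and all
problems~\eqref{eq:prob} with quadratic growth. By Theorem~\ref{thm:div} and
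Corollary~\ref{cor:conv}, it lies between $\beta_*/203$ and $C_1\beta_*$.

\section{Speedup and identification}\label{sec:num}

\subsection{Uniform sampling}

Here $\pi=\omega/m$. For $N=m$ and $\tau\le m/\omega$, we have $\beta_0\le2$,
whereas $\beta_*=1+\tau^2\omega^3/m^2$.

\begin{corollary}
Let the sampling be uniform, let $\omega$ be even and $2\le\tau\le m/\omega$.
Consider problems~\eqref{eq:prob} with quadratic growth $1$, under
Assumption~\ref{ass:model}.
\begin{enumerate}
\item[(i)] If $\tau\le m/\omega^{3/2}$, or if no write is lost, then $O(1)$
cycles with $N=m$ and $\beta=2C_1$ halve the expected optimality gap.
\item[(ii)] For some problem and schedule, every preplanned variant started at
$0$ needs at least $\min\{\tau,\ \tau\omega^{3/2}/(81m)\}$ cycles to halve it.
\end{enumerate}
\end{corollary}
\begin{proof}
Part~(i) follows from Corollary~\ref{cor:conv}(ii). For~(ii), let $k$ be the
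largest integer strictly below the minimum. We may assume $k\ge1$. Then
$k+1\le\tau\le m/\omega$ and $L\ge\tau^2\omega^3/(101m^2)>64k^2$. With $\mu=1$,
the factor in Theorem~\ref{thm:plan} is at least $1-4k/\sqrt L>1/2$.
\end{proof}

The serial method needs $O(1)$ passes over $A$ for this task. If each correction
costs one pass, the worst-case speedup of preplanned variants is therefore
$O(\max\{1,m/\omega^{3/2}\})$ throughout the range $\tau\le m/\omega$, where
atomic writes give linear speedup.

A small case can be checked by hand. Let $A$ have fifteen columns
$(1,3)^T/\sqrt{10}$ and fifteen columns $(3,1)^T/\sqrt{10}$, and take $\tau=2$
and $N=m=\omega=30$. Then $\theta=1/2$, $\sigma=1/5$ and $\beta_0=2$.
Inequality~\eqref{eq:div} reads $\E F(x_{[k]})\ge4^kF(0)$.

\subsection{The effect of identification}

Let $|\I|\ge\omega$, and let $\varkappa=m\delta_{DP}/q$ be the factor by which
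identification raises the probability of a coordinate in $\I$. For $N=m$ and
$\rho\le1$,
\[
 \beta_0\le1+2\varkappa\,\frac{\tau\omega}{m},\qquad
 \beta_*=1+\varkappa^3\,\frac{\tau^2\omega^3}{m^2}.
\]
Concentrating the draws thus enters the safe factor with the third power.

The identification rule itself can produce this distribution in our example.
Impose $x_i\ge0$ on a prescribed set of coordinates outside $C_+\cup C_-$. They
never leave zero, so the test of~\cite{LSS25} declares exactly these coordinates
active after every cycle, and we take them as $\J$. The first cycle is uniform.
If it is scheduled serially, it multiplies the mean along $v$ by
$(1-\omega\sigma/(m\beta))^N\ne0$. The divergence argument then applies from the
second cycle on.

For scale, take the dimensions of problem $Ne1$ in~\cite{LSS25}, namely
$m=N=200{,}000$ and $\omega=258$, with $|\I|=10{,}000$, $\delta_{DP}=500$ and
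$\tau=16$. The formulas give $\pi\approx0.0249$, $\theta\approx0.094$ and
$\beta_0\approx1.37$, while our example diverges for $1\le\beta\le21$. Under
uniform sampling, $N\pi\bar\sigma$ is below $0.01$. These values concern our
matrix and schedule, not the matrix $Ne1$ or the runs reported
in~\cite{LSS25}.

\section{Final remarks}\label{sec:fin}

Periodic correction makes nonatomic coordinate descent convergent, but in the
worst case the step size must depend on the period, as in~\eqref{eq:star}.
Equivalently, for $\tau\pi\le1$, a constant step size is safe for cycles of
order $1/(\tau^2\pi^3)$ steps, and under Assumption~\ref{ass:low} it is not safe
for cycles of larger order. The quantity $\pi$ is known after each
identification, so this rule is cheap to evaluate. We have not optimized its
constant.

The lower bounds rely on conflicts being resolved with a systematic bias, and we
make no claim about how often hardware behaves in this way. We proved divergence
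in expectation and growth with high probability over a bounded number of cycles,
but not almost sure divergence. Theorem~\ref{thm:plan} does not cover line
searches or other rules that react to the draws. It also remains open whether
Theorem~\ref{thm:up} extends to larger blocks, or to schedules in which later
draws influence earlier steps.

\begin{thebibliography}{99}
\bibitem{AS16} Y.~Arjevani and O.~Shamir. Dimension-free iteration complexity of
finite sum optimization problems. \emph{NIPS}, 2016. arXiv:1606.09333.
\bibitem{ADG15} H.~Avron, A.~Druinsky, and A.~Gupta. Revisiting asynchronous
linear solvers: provable convergence rate through randomization.
\emph{J. ACM}, 62(6), 2015.
\bibitem{CM26} E.~Carson and Y.~Ma. Asynchronous Jacobi and randomized
Gauss--Seidel methods in shared and distributed memory: a unified
convergence-rate analysis. arXiv:2609.15605, 2026.
\bibitem{CCT21a} Y.~K. Cheung, R.~Cole, and Y.~Tao. Fully asynchronous stochastic
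coordinate descent: a tight lower bound on the parallelism achieving linear
speedup. \emph{Math. Program.}, 190, 2021. arXiv:1811.03254.
\bibitem{CCT21b} Y.~K. Cheung, R.~Cole, and Y.~Tao. Parallel stochastic
asynchronous coordinate descent: tight bounds on the possible parallelism.
\emph{SIAM J. Optim.}, 31, 2021. arXiv:1811.05087.
\bibitem{EH18} T.~Elfving and P.~C. Hansen. Unmatched projector/backprojector
pairs: perturbation and convergence analysis. \emph{SIAM J. Sci. Comput.},
40(1), 2018.
\bibitem{HYD15} C.-J. Hsieh, H.-F. Yu, and I.~S. Dhillon. PASSCoDe: parallel
asynchronous stochastic dual co-ordinate descent. \emph{ICML}, 2015.
arXiv:1504.01365.
\bibitem{IMP19} N.~Ioannou, C.~Mendler-D\"unner, and T.~Parnell. SySCD: a
system-aware parallel coordinate descent algorithm. \emph{NeurIPS}, 2019.
arXiv:1911.07722.
\bibitem{LW15} J.~Liu and S.~J. Wright. Asynchronous stochastic coordinate
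descent: parallelism and convergence properties. \emph{SIAM J. Optim.},
25(1):351--376, 2015.
\bibitem{LSS19} R.~Lopes, S.~A. Santos, and P.~J.~S. Silva. Accelerating block
coordinate descent methods with identification strategies.
\emph{Comput. Optim. Appl.}, 72(3):609--640, 2019.
\bibitem{LSS25} R.~Lopes, S.~A. Santos, and P.~J.~S. Silva. Parallel block
coordinate descent methods with identification strategies. arXiv:2507.22277,
2025.
\bibitem{Mania17} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran,
and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic
optimization. \emph{SIAM J. Optim.}, 27(4), 2017. arXiv:1507.06970.
\bibitem{Nem92} A.~S. Nemirovsky. Information-based complexity of linear operator
equations. \emph{J. Complexity}, 8(2):153--175, 1992.
\bibitem{RT16} P.~Richt\'arik and M.~Tak\'a\v{c}. Parallel coordinate descent
methods for big data optimization. \emph{Math. Program.}, 156:433--484, 2016.
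\bibitem{Tran15} K.~Tran, S.~Hosseini, L.~Xiao, T.~Finley, and M.~Bilenko.
Scaling up stochastic dual coordinate ascent. \emph{KDD}, 2015.
\bibitem{ZH16} H.~Zhang and C.-J. Hsieh. Fixing the convergence problems in
parallel asynchronous dual coordinate descent. \emph{ICDM}, 2016.
\end{thebibliography}

\end{document}
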